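# Second-Order Temporal Counterfactuals: Quantifier Elimination and Synthesis for Total Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Definitions of causality quantify over properties: a cause meets certain counterfactual conditions and has no better competitor. Finkbeiner and Siber's logic QPTL$_{cf}$ allows such quantification only inside its minimal counterfactuals. We add arbitrarily alternating quantifiers over ω-regular properties, which may refer to the reference trace. Conditionals remain unnested, and property variables do not occur under temporal operators. We prove that all these quantifiers can be eliminated effectively if the universe and the similarity relation are ω-regular and similarity is total, as in Lewis' original theory. Witnesses can be computed, so one algorithm synthesizes causes for every definition expressible in the logic. Under the same assumptions, a specification without property quantifiers that has any solution, definable or not, has an ω-regular one relative to the reference trace. Without totality, the logic is undecidable already for unions of two chains, and synthesis is undecidable for subset similarity.

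## 1 Introduction

An explanation of a system failure usually starts from an effect and looks for an antecedent. Given a trace $t$ that reaches an error $e$, we may ask for a property $X$ of $t$ without which the error would have been avoided, while the goal $g$ might still have been reached:

$$t\models\exists X.\;X\land(\lnot X\;\Box\!\!\to\lnot\mathsf F e)\land(\lnot X\;\Diamond\!\!\to\mathsf F g).$$

We may further demand that $X$ be minimal among all solutions, or allow an unknown contingency to be held fixed. Each such clause adds a quantifier over temporal properties.

Finkbeiner and Siber [7] combine Lewis' counterfactuals [15] with Quantified Propositional Temporal Logic (QPTL). They show that one particular property quantifier, the one in a minimal counterfactual, can be replaced by quantifiers over traces. They leave the synthesis of antecedents as future work. Later work solves synthesis for one definition of temporal causality, whose unique cause has an explicit first-order description [6]. For a general specification there is no such description to start from.

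We solve the general problem for total similarity relations. Every property quantifier can be eliminated, and witnesses can be computed uniformly in the reference trace. The Limit Assumption is not needed.

The difficulty is that a total similarity relation is an arbitrary ω-regular total preorder. It may be uncountable, need not embed into the real line, and may compare traces by looking back and forth in time. The quantified properties, moreover, have automata of unbounded size. Our proof decomposes every such preorder into boundedly many layers of compact subsets of the line. Each layer is the set of branches of a tree whose monadic theory can be evaluated by an automaton reading the reference trace.

**Contributions.** For ω-regular universes and similarity relations, we show the following.

- For total similarity, QPTL$_{cf}$ with property quantifiers translates effectively into QPTL, with computable witnesses (Theorem 4). Satisfiability, model checking, trace checking and synthesis are therefore decidable.
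- For total similarity, a specification without property quantifiers that is satisfied by arbitrary sets of traces is satisfied by sets that are ω-regular relative to the reference trace (Theorem 6).
- The monadic theory of every ω-regular total preorder, with quantification over ω-regular sets, is decidable (Theorem 8).
- Synthesis is undecidable for subset similarity, and the full logic is undecidable for a fixed union of two chains (Theorem 12).

All proofs are in Appendix B.

**Related Work.** Cause synthesis [6] and its complexity [4] have been studied for a fixed definition of causality, including for non-total relations. The logic of [8] nests counterfactuals with other modalities but does not quantify over properties. Second-order HyperLTL quantifies over sets of traces and is undecidable [1].

Two recent results on monadic theories are closest to ours. Colcombet, Lhote and Ohlmann [5] prove that string-to-string MSO set interpretations reflect regularity, so that automatic ω-words have decidable monadic theories. Their orders are finite or of type ω. Our Lemma 15 is a form of their theorem, and the idea that a comparison crosses each cut of the input only boundedly often is also theirs. Manthe [16] decides the Borel monadic theory of the real line, extending Rabin's result for $F_\sigma$ sets [18]. We use his theorem as a black box. Its extension to trees is studied in [2]. Some restriction on the quantified sets is necessary, since the full monadic theory of the line is undecidable [9, 19].

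We also use Shelah's composition method [19], the technique of mixing infinite words along a Ramsey factorization [12, 14], and the ultrafilter proof of Arrow's theorem [13]. Lemma 13 is related to the domination lemma of [3]. Our decomposition is an effective, finite-depth counterpart of the lexicographic representation of Borel orders [11].

## 2 Temporal Logics and Regular Relations

A *trace* is an infinite word over $2^{AP}$, and a *lasso* is an ultimately periodic trace. QPTL defines exactly the ω-regular languages, with effective translations in both directions [21].

A relation on infinite words is *regular* if it is ω-regular when its arguments are read in parallel. A function is regular if its graph is. Finite words, numbers in unary and elements of finite sets are treated as infinite words by padding. Regular relations are effectively closed under first-order definitions, and their emptiness is decidable [22].

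Regular relations also admit *uniformization* [20]: for every regular $R$ there is a regular function $f$ such that $R(p,f(p))$ holds whenever $R(p,x)$ holds for some $x$. Such an $f$ can be found by enumeration.

For an infinite word $s$, a set is *$s$-regular* if it equals $R_s=\{u\mid R(s,u)\}$ for a regular relation $R$. If $s$ is a lasso, these are just the ω-regular sets.

## 3 Counterfactuals

### 3.1 Total Similarity Relations

Throughout, a *universe* is an ω-regular set $\mathcal U$ of traces. A *similarity relation* is a regular ternary relation $u\le_t u'$ such that $\le_t$ is a preorder on $\mathcal U$ for every $t\in\mathcal U$. It is *total* if each $\le_t$ compares any two traces. Ties are allowed. Our positive results do not need $t$ to be a minimum of $\le_t$.

**Example 1.** Let $\delta_t(u)\in\{0,1\}^\omega$ mark the positions at which $u$ differs from $t$. Comparing these words lexicographically gives a total similarity relation that prefers late deviations. It violates the Limit Assumption: among all traces, none satisfying $\mathsf F a$ is closest to $\emptyset^\omega$.

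We can also compare deviations in one proposition first and use a second proposition only to break ties. This relation is again total. It has uncountably many disjoint nontrivial intervals, so no real-valued distance induces it.

In contrast, *subset similarity* [7] compares the sets of changed pairs of a position and a proposition by inclusion. It is not total.

### 3.2 Classic and Minimal Counterfactuals

We identify a property with the set of traces in $\mathcal U$ that satisfy it.

**Definition 2** ([7, 15]). For $X,Y\subseteq\mathcal U$, call $x\in X$ a *threshold* if every $x'\in X$ with $x'\le_t x$ lies in $Y$. At the reference trace $t$:

- 'Would', $X\;\Box\!\!\to Y$, holds if $X$ is empty or has a threshold.
- 'Might', $X\;\Diamond\!\!\to Y$, means $\lnot(X\;\Box\!\!\to\lnot Y)$.
- 'Universal Would' holds if every $x\in X$ has a threshold $x'\le_t x$. 'Existential Might' is its dual.
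- For each of these operators $\leadsto$, the minimal version $X\leadsto_{min}Y$ holds if $X\leadsto Y$ holds and $X'\leadsto Y$ fails whenever $X\subsetneq X'\subseteq\mathcal U$.

For total similarity, 'Universal Would' coincides with 'Would' and 'Existential Might' with 'Might' [7]. We use the following form of [7, Lemma 14].

**Lemma 3.** *For total similarity, $X\leadsto_{min}Y$ holds iff $X\leadsto Y$ holds and $X\cup\{u\}\leadsto Y$ fails for every $u\in\mathcal U\setminus X$.*

All eight operators are thus first-order statements about $(\mathcal U,\le_t,X,Y)$.

## 4 Second-Order Temporal Counterfactuals

### 4.1 QPTL With Counterfactuals and Property Quantifiers

The logic QPTL$^2_{cf}$ has property terms $\theta$ and formulas $\xi$:

$$\theta::=\psi\mid X\mid\lnot\theta\mid\theta\land\theta,\qquad\quad \xi::=\theta\mid\theta\leadsto\theta\mid\lnot\xi\mid\xi\land\xi\mid\exists X.\,\xi .$$

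Here $\psi$ is a QPTL formula, $X$ is a property variable, and $\leadsto$ is any of the eight operators. Terms denote subsets of $\mathcal U$. Formulas are evaluated at a trace $t\in\mathcal U$. The formula $\theta$ says that $t$ belongs to $\theta$, and $\exists X$ ranges over the $t$-regular subsets of $\mathcal U$. On a lasso, the quantifiers therefore range exactly over the QPTL-definable properties.

**Theorem 4.** *Given a universe, a total similarity relation and a closed QPTL$^2_{cf}$ formula $\xi$, one can compute a QPTL formula that is equivalent to $\xi$ on $\mathcal U$. If $\xi=\exists X_1\dots\exists X_k.\,\xi'$, one can also compute regular relations $R^1,\dots,R^k$ such that $R^1_t,\dots,R^k_t$ satisfy $\xi'$ at every $t$ with $t\models\xi$.*

The usual decision procedures for QPTL now apply.

**Corollary 5.** *For total similarity, it is decidable whether a closed QPTL$^2_{cf}$ formula holds on some trace of $\mathcal U$, on all traces of $\mathcal U$, or on a given lasso. Given a lasso $t\in\mathcal U$ and a formula $\xi'(\bar X)$, one can decide whether some QPTL properties $\bar X$ satisfy $\xi'$ at $t$, and construct them if so.*

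When synthesis fails, one might suspect that QPTL is too weak to express the antecedent. For QPTL$_{cf}$ specifications with unknowns, this never happens.

**Theorem 6.** *Let similarity be total, let $t\in\mathcal U$, and let $\xi'(\bar X)$ contain no property quantifier. Minimal counterfactuals are allowed. If arbitrary subsets of $\mathcal U$ satisfy $\xi'$ at $t$, then so do some $t$-regular subsets.*

### 4.2 The Structure of Total Similarity Relations

Both theorems come from a result about orders. A *family* assigns to each $p$ in a regular set of parameters a total preorder $(L_p,\le_p)$ on a set of infinite words, such that $x\in L_p$ and $x\le_p y$ are regular relations. A *predicate* assigns sets $P_{p,s}\subseteq L_p$, such that $x\in P_{p,s}$ is regular. Here $s$ is an optional further parameter.

A subset of $L_p$ is *admissible* if it is $s$-regular for some $s$. *Monadic formulas* have set variables and the atoms $X\subseteq Y$ and $X\le Y$. The latter says that $x\le y$ for some $x\in X$ and $y\in Y$. Unless stated otherwise, quantifiers range over admissible sets. All singletons are admissible, so monadic formulas subsume first-order logic.

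**Definition 7.** A family is *tame* if the following can be computed from a monadic formula $\Phi(\bar X)$ and predicates $\bar P$:

1. an automaton for $\{(p,s)\mid L_p\models\Phi(\bar P_{p,s})\}$;
2. if $\Phi=\exists Y.\,\Psi$, a predicate $W$ such that $L_p\models\Psi(\bar P_{p,s},W_{p,s})$ for all these $(p,s)$.

**Theorem 8.** *Every family is tame, uniformly in the automata that define it. In particular, the monadic theory of an ω-regular total preorder, with set variables ranging over its ω-regular subsets, is decidable.*

The proof has three ingredients. We may assume that the preorders $\le_t$ are defined on all of $A^\omega$, for a finite alphabet $A$. The *tail class* $S(w)$ is the countable set of words that differ from $w$ at finitely many positions. A set $I$ is *convex* if $x\le_t z\le_t y$ and $x,y\in I$ imply $z\in I$.

Only the empty set has *height* at most $0$. A convex set $I$ has height at most $k+1$ if, for every $w\in I$, every convex set contained in $I\setminus S(w)$ has height at most $k$.

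**Lemma 9.** *One can compute a bound on the height of $(A^\omega,\le_t)$ that is independent of $t$.*

Cutting the order at all elements of one tail class therefore leaves simpler pieces. These pieces are indexed by the cuts of the tail class. Let $\preceq$ be the linear order obtained from $\le_t$ by breaking ties lexicographically. Let $J_{t,w}$ be the set of downward closed subsets of $(S(w),\preceq)$, ordered by inclusion.

**Lemma 10.** *Under a suitable encoding, the orders $J_{t,w}$ form a tame family. Each is isomorphic to a compact subset of $\mathbb R$, and its admissible sets form an elementary substructure of its Borel sets.*

The last ingredient puts the pieces back together.

**Lemma 11.** *Let $L$ be a family and $J$ a tame family of linear orders. Let $\pi_p:L_p\to J_p$ be regular, with $\pi_p(x)<\pi_p(y)$ implying $x<_p y$. If the fibers $\pi_p^{-1}(i)$ form a tame family with parameter $(p,i)$, then $L$ is tame.*

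### 4.3 Non-total Similarity Relations

For QPTL$_{cf}$, decidability does not depend on totality [7]. With property quantifiers, it does.

**Theorem 12.** *Trace checking on a fixed lasso is undecidable in each of the following cases.*

1. *The universe contains all traces over two propositions, similarity is subset similarity, and formulas have the form $\exists\bar X.\,\xi'$ with no further property quantifier.*
2. *The universe and the similarity relation are suitable fixed ones in which every $\le_t$ is a union of two chains, and formulas are arbitrary.*

### 4.4 Examples

Inclusion $X\subseteq Y$ is expressed by $(X\land\lnot Y)\;\Box\!\!\to\mathit{false}$. We assume total similarity.

**Causes with contingencies.** Halpern's actual causality [10] asks for a contingency and then minimizes the cause. A property-level specification of this shape, for an effect $\psi$, is

$$\mathit{dep}(X)\equiv X\land\psi\land\exists W.\;W\land(\eta\subseteq W)\land\big((\lnot X\land W)\;\Box\!\!\to\lnot\psi\big),$$
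$$\mathit{cause}(X)\equiv \mathit{dep}(X)\land\forall X'.\;(X'\subsetneq X\to\lnot \mathit{dep}(X')).$$

Here $\eta$ describes traces that no contingency may exclude. Theorem 4 computes the set of traces that have a cause, together with one automaton that supplies a cause for each of them.

**The Limit Assumption.** The formula

$$\forall X\neq\emptyset.\;\exists Y.\;(\emptyset\ne Y\subseteq X)\land\forall Z.\;\big(\emptyset\neq Z\subseteq Y\to(X\;\Diamond\!\!\to Z)\big)$$

says that every nonempty $t$-regular property has a closest trace. For one direction, let $Y$ consist of the closest traces. For the other, let $Z$ be a singleton obtained by uniformization. The reference traces at which this holds thus form a computable ω-regular set. The same applies to every unnested axiom schema, such as conditional excluded middle.

## 5 Conclusion

Under ω-regular total similarity, quantification over temporal properties can be eliminated from unnested counterfactual reasoning. Causes can then be synthesized directly from their definition. The problem is non-elementary because it contains QPTL satisfiability. Our algorithm uses terminating searches, and we give no upper bound on its running time. Such bounds, and the identification of non-total relations that still allow quantifier elimination, remain open.

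## References

1. R. Beutner, B. Finkbeiner, H. Frenkel, N. Metzger. Second-order hyperproperties. CAV 2023.
2. M. Bojańczyk, A. Casares, S. Manthe, P. Parys. Automata for MSO over infinite trees with quantification over Borel sets of branches. arXiv:2611.10136.
3. M. Bojańczyk, S. Kiefer, N. Lhote. String-to-string interpretations with polynomial-size output. ICALP 2019.
4. M. Carelli, B. Finkbeiner, J. Siber. Closure and complexity of temporal causality. LICS 2025.
5. T. Colcombet, N. Lhote, P. Ohlmann. Expregular functions. arXiv:2602.21019.
6. B. Finkbeiner, H. Frenkel, N. Metzger, J. Siber. Synthesis of temporal causality. CAV 2024.
7. B. Finkbeiner, J. Siber. Counterfactuals modulo temporal logics. LPAR 2023. arXiv:2306.08916.
8. B. Finkbeiner, J. Siber. Explainability requirements as hyperproperties. arXiv:2510.16402.
9. Y. Gurevich, S. Shelah. Monadic theory of order and topology in ZFC. Ann. Math. Logic 23, 1982.
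10. J. Y. Halpern. A modification of the Halpern–Pearl definition of causality. IJCAI 2015.
11. L. Harrington, D. Marker, S. Shelah. Borel orderings. Trans. AMS 310, 1988.
12. Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on ω-automatic structures. STACS 2008.
13. A. Kirman, D. Sondermann. Arrow's theorem, many agents, and invisible dictators. J. Econ. Theory 5, 1972.
14. D. Kuske. Is Ramsey's theorem ω-automatic? STACS 2010.
15. D. Lewis. *Counterfactuals*. Blackwell, 1973.
16. S. Manthe. The Borel monadic theory of order is decidable. arXiv:2410.00887.
17. D. Perrin, J.-É. Pin. *Infinite Words*. Elsevier, 2004.
18. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. Trans. AMS 141, 1969.
19. S. Shelah. The monadic theory of order. Ann. Math. 102, 1975.
20. D. Siefkes. The recursive sets in certain monadic second order fragments of arithmetic. Arch. Math. Logik 17, 1975.
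21. A. P. Sistla, M. Y. Vardi, P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. Theor. Comput. Sci. 49, 1987.
22. W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, vol. 3, 1997.

## A Additional Preliminaries

We use the following results.

**Words** [17, 22]. Every ω-regular language has a deterministic parity automaton, which accepts if the highest priority seen infinitely often is even. It also has a morphism $h$ into a finite monoid such that membership of a product $u_0u_1\cdots$ of nonempty words depends only on $h(u_0),h(u_1),\dots$. Both are computable.

**Trees and games** [18, 22]. MSO formulas on labeled infinite binary trees translate effectively into nondeterministic parity tree automata. Parity games with finitely many priorities are positionally determined.

**The real line** [16, Theorem 1.1 and Proposition 1.6(b)]. The monadic theory of $(\mathbb R,\le)$ with quantification over Borel sets is decidable and defines the class of $F_\sigma$ sets. The finite Boolean combinations of $F_\sigma$ sets form an elementary substructure of the Borel sets.

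We also use Ramsey's theorems, the Tarski–Vaught test, Ehrenfeucht–Fraïssé games, and Souslin's theorem that an analytic set with analytic complement is Borel.

## B Proofs

### B.1 Minimality

*Proof of Lemma 3.* It suffices to treat 'Would' and 'Might'. Suppose that $X\leadsto Y$ and $X'\leadsto Y$ with $X\subsetneq X'$. If some $u\in X'\setminus X$ lies in $Y$, then $X\cup\{u\}\leadsto Y$ follows from the definitions.

Otherwise $X'\cap Y=X\cap Y$. The threshold of $X'$, or the $Y$-traces that witness 'Might' for $X'$, then lie in $X$. They also serve $X\cup\{u\}$ for any $u\in X'\setminus X$. ∎

### B.2 Bounded Height

Consider a family of total preorders $\le_t$ on $A^\omega$. Given words $v_1,\dots,v_4$, a partition of $\mathbb N$ into consecutive finite blocks $\Delta_0,\Delta_1,\dots$, and $f:\mathbb N\to\{1,\dots,4\}$, let $v_f$ be the word that agrees with $v_{f(m)}$ on each $\Delta_m$.

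**Lemma 13.** *One can compute $N$ with the following property. For all $t$, all $n\ge1$ and every strictly increasing sequence $w_1,\dots,w_N$, there are a subsequence $v_1,\dots,v_4$, blocks with $\Delta_0=[0,n)$, and an index $d$ such that:*

*(a) the comparison of $v_f$ and $v_g$ depends only on the sequence of signs of $g(m)-f(m)$;*

*(b) $f(d)<g(d)$ implies $v_f<_t v_g$.*

*The same holds for strictly decreasing sequences, with $>_t$ in (b).*

*Proof.* Let $h$ be a morphism for $\{(t,x,y)\mid x\le_t y\}$. By the infinite Ramsey theorem, choose the blocks so that, for all $i,j$, the image of $(t,w_i,w_j)$ on $\Delta_m$ is the same idempotent for every $m\geq2$.

Color each pair $i<j$ with the images of the four triples $(t,w_k,w_l)$, $k,l\in\{i,j\}$, on $\Delta_0,\Delta_1,\Delta_2$. The number of colors depends only on $h$. Let $N$ guarantee four indices whose pairs all have the same color. These give (a).

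We prove (b) for increasing sequences, the other case being symmetric. Call a sign sequence *weak* if it yields $v_f\le_t v_g$, and *strict* if it yields $v_f<_t v_g$. For $D\subseteq\mathbb N$, let $\sigma_D$ be $+$ on $D$ and $-$ elsewhere. We claim:

(∗) If $\sigma_D$ is strict, $\sigma_E$ is weak, and $\sigma\in\{-,0,+\}^\omega$ agrees with both wherever they agree with each other, then $\sigma$ is strict.

Indeed, one can choose $f,f',g$ block by block, with values in $\{1,2,3\}$, so that $(f,f')$, $(f',g)$ and $(f,g)$ have the signs $\sigma_D$, $\sigma_E$ and $\sigma$. Where the first two signs differ, take $f'(m)$ to be $3$ or $1$, which leaves the third sign free. Transitivity gives (∗).

Since $\sigma_{\mathbb N}$ is strict, (∗) shows that if $\sigma_E$ is weak, then every $\sigma$ that is $+$ on $E$ is strict. Hence $\mathcal F=\{E\mid\sigma_E\text{ is weak}\}$ is upward closed, and $\sigma_E$ is strict for all its members. By (∗), $\mathcal F$ is closed under intersection. By totality and strictness, it contains exactly one of each set and its complement. So $\mathcal F$ is an ultrafilter.

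By idempotence, doubling the entry at index $2$ of a sign sequence does not change the comparison. This operation turns the even numbers into a set that differs only finitely from the odd numbers. A nonprincipal $\mathcal F$ would therefore contain both the even and the odd numbers, or neither. Thus $\{d\}\in\mathcal F$ for some $d$, and (b) follows. ∎

*Proof of Lemma 9.* We show that the height is at most $2N$. Otherwise there are convex sets $I_0\supseteq\dots\supseteq I_{2N}\neq\emptyset$ and words $w_j\in I_{j-1}$ with $I_j\cap S(w_j)=\emptyset$.

By convexity, $w_j$ lies strictly below or strictly above all of $I_j$. At least $N$ of the words lie on the same side, and these form a strictly monotone sequence. Apply Lemma 13, and let $v_1=w_j$. Then $v_2,v_4\in I_j$.

Let $f(d)=3$ and $f(m)=1$ for $m\ne d$. By (b), $v_f$ lies between $v_2$ and $v_4$, so $v_f\in I_j$. But $v_f\in S(w_j)$, a contradiction. ∎

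### B.3 Finite Orders

Fix a finite set $C$ and a finite monoid $M$. A *side* is a finite set $X$ with a coloring $\alpha:X^2\to C$. A *test* is a finite set $Y$ with sets $R(y,y')\subseteq C$ and partial maps $\ell_y:C\to M$.

The structure $X\otimes Y$ consists of the pairs $(x,y)$ whose *label* $\ell_y(\alpha(x,x))$ is defined. We put $(x,y)<(x',y')$ iff $\alpha(x,x')\in R(y,y')$. If this is a strict linear order, the *value* of $X\otimes Y$ is the product of its labels in that order. Otherwise the value is a special symbol. Two sides are *equivalent* if they give the same value with every test.

**Lemma 14.** *There are finitely many equivalence classes of sides.*

*Proof.* The *pattern* of a tuple from $X$ records its equalities and its $\alpha$-values. The pattern of a tuple from $Y$ records its equalities and its values of $R$ and $\ell$. Whether $X\otimes Y$ is linear depends only on $Y$ and on the set of patterns of triples from $X$. We may therefore restrict attention to linear products.

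*A splitting process.* A state consists of tuples $\bar x,\bar y$ and an open interval $I$ of $X\otimes Y$. Each endpoint of $I$ is $\pm\infty$ or has its coordinates in $\bar x$ and $\bar y$. The *address* of $I$ gives the indices of these coordinates. We start with empty tuples and the whole order.

In an odd round, extend $\bar x$ to $\bar x^+$ by one representative $x$ for each pattern of $\bar xx$ that occurs. This choice depends only on $X$ and $\bar x$. Remove from $I$ all elements with first coordinate in $\bar x^+$. They cut $I$ into open intervals, called gaps. Move to any gap, and append the second coordinates of its endpoints to $\bar y$. Even rounds exchange the roles of $X$ and $Y$. After $r$ rounds, the lengths of the tuples are bounded in terms of $r$, $C$ and $M$.

*After $2|C|+1$ rounds the interval is empty.* Let $I_r=(a_r,b_r)$ be the interval after round $r$, and suppose $z=(x,y)$ lies in all of them. For odd $r$, let $x_r$ be the representative of $x$ in round $r$, and put $z_r=(x_r,y)$. For even $r$, define $y_r$ and $z_r=(x,y_r)$ in the same way.

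Replacing $x$ by $x_r$, or $y$ by $y_r$, in a pair preserves its membership in $X\otimes Y$ and its comparisons with the endpoints of $I_0,\dots,I_{r-1}$. In particular, $z_r\in I_{r-1}\setminus I_r$.

Choose odd $i<k$ with $\alpha(x_i,x)=\alpha(x_k,x)$, and an even $j$ between them. Then

$$(x_i,y_j)<z\iff(x_k,y_j)<z,\qquad\quad z_i<z_j\iff z_k<z_j .$$

The pair $(x_i,y_j)$ lies outside $I_i$, on the same side as $z_i$. The pair $(x_k,y_j)$ lies outside $I_j$, on the same side as $z_j$. By the first equivalence, $z_i$ and $z_j$ lie on the same side of $z$. Since $z_j\in I_i$ and $z_k\in I_j$, it follows that $z_j$ lies strictly between $z_i$ and $z_k$. This contradicts the second equivalence.

*Finite summaries.* By downward induction on $r\le 2|C|+1$, we define a summary $\mu_r(X,\bar x)$. It includes the pattern of $\bar x$ and ranges over a finite set that depends only on $r$, $C$ and $M$. We ensure that, in every state reached after $r$ rounds, the product of the labels in $I$ is determined by $\mu_r(X,\bar x)$, $Y$, $\bar y$ and the address. For $r=2|C|+1$, the pattern suffices.

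If round $r+1$ is odd, include $\mu_{r+1}(X,\bar x^+)$. Together with $Y$, $\bar y$ and the address, the pattern of $\bar x^+$ determines the removed elements, as pairs of an index and an element of $Y$. It also determines their order and labels. The products over the gaps are determined by induction.

Suppose round $r+1$ is even, and view the removed elements as pairs of an element of $X$ and an index. They depend, with their order and labels, only on $X$, $\bar x$, the address and the pattern $\tau$ of $\bar y^+$. Describe each gap by its address and by the value of $\mu_{r+1}$ on its extended tuple. By induction, the product over a gap is a function $g$ of this description, where $g$ depends only on $Y$ and $\bar y^+$. There are finitely many triples of an address, a pattern $\tau$ and a function $g$. Let $\mu_r$ list the resulting product for each triple.

The class of $X$ is now determined by $\mu_0(X)$ and the patterns of its triples. ∎

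**Lemma 15** (cf. [5, Theorem 1.1]). *Let $B$ and $Y$ be finite sets. Let $Z_{p,n}\subseteq B^n\times Y$ be $M$-labeled linear orders whose domain, order and labels are regular in $(p,n)$. Then the product of the labels is an effectively regular function of $(p,n)$.*

*Proof.* After position $n$, the defining automata read only a suffix of $p$ and padding. The sets of states that accept this remainder form a regular function of $(p,n)$ with finite range. Fix one of its values. The automata then define a labeled structure on $B^{|u|}\times Y$ for every finite word $u$ in place of $p[0,n)$.

For $u=u_1u_2$, this structure is the product of a side and a test. The side is $B^{|u_1|}$, with $(x,x')$ colored by the states reached on $(u_1,x,x')$. The test depends only on $u_2$. By Lemma 14, the words $u$ that yield a given value form a language with finitely many residuals. This proves regularity.

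Taking $z$ as a further parameter shows that the product of the labels up to $z$ is also regular. Correctness of a candidate for this function is a first-order condition on the first element and on consecutive elements. The function can therefore be found by enumeration. ∎

### B.4 The Tree of Cuts

Fix $t$ and $w$. For a finite word $u$, write $\hat u=u\cdot w[|u|,\infty)$, and let $S_m=\{\hat u\mid u\in A^m\}$. These finite sets increase to $S(w)$.

For $D\in J_{t,w}$, let $a_m(D)$ be the word $u\in A^m$ for which $\hat u$ is the $\preceq$-greatest element of $D\cap S_m$. If there is none, let $a_m(D)=\bot^m$. The word $a_m(D)$ determines all earlier ones.

This defines a tree $T_{t,w}$ with levels $V_m=A^m\cup\{\bot^m\}$. Siblings are ordered by $\preceq$, with $\bot^m$ first. The tree is finitely branching and has no leaves. Its ancestor relation and sibling order are regular in $(t,w)$. Its branches, ordered from left to right, are exactly the elements of $J_{t,w}$.

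A child need not extend its parent as a word. However, each prefix takes only boundedly many values along a branch.

**Lemma 16.** *There is a constant $K$ such that, for all $t,w,n$, the nodes of level at least $n$ on any one branch have at most $K$ different prefixes of length $n$.*

*Proof.* Let $K$ be the constant of Lemma 13 for $\preceq$. Suppose the claim fails for $n\ge1$ and a branch $D$. Then $K$ of its nodes have pairwise different prefixes in $A^n$. In the order of their levels, they give a strictly increasing sequence in $D$.

Apply Lemma 13. Each $v_j$ is the greatest element of some $D\cap S_{m_j}$ with $m_j\ge n$. Let $v_{ij}$ agree with $v_i$ on $[0,n)$ and with $v_j$ afterwards. Then $v_{ij}\in S_{m_j}$.

If $d=0$, then $v_1\prec v_{21}\prec v_3$. So $v_{21}\in D\cap S_{m_1}$, contradicting the choice of $v_1$.

If $d>0$, then $v_{12},v_{32}\prec v_3$, so both lie in $D\cap S_{m_2}$. By (a), $v_{12}$ compares with $v_2$ as $v_2$ compares with $v_{32}$. The three words are distinct, so one of $v_{12},v_{32}$ exceeds $v_2$. This contradicts the choice of $v_2$. ∎

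**Lemma 17.** *Let the parameter $p$ include $(t,w)$, and let $T_{t,w}$ carry a labeling $\lambda$ over a finite alphabet that is regular in $p$. For every MSO sentence $\exists\bar E.\,\varphi$ about labeled ordered trees, the set of parameters for which it holds is effectively regular. Witnesses $\bar E$ that are regular in $p$ can be computed.*

*Proof.* We first pass to an automaton. It has states $Q$ with priorities, initial states, and regular languages $H_{q,a}\subseteq Q^+$. A run assigns states to nodes so that the root has an initial state, and the children of a node with state $q$ and label $a$ spell a word of $H_{q,a}$. The run accepts if every branch satisfies the parity condition. The tuples $\bar E$ that satisfy $\varphi$ are exactly the projections of accepting runs.

To obtain this automaton, apply Rabin's theorem to the first-child/next-sibling encoding. The state of a node records the transition used there and the highest priority among its siblings up to that node.

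For $P:V_{m+1}\to2^Q$ and $v\in V_m$, let $\mathrm{pre}(P)(v)$ be the set of states $q$ such that some word of $H_{q,\lambda(v)}$ gives each child $u$ of $v$ a state in $P(u)$. This set is determined by $\lambda(v)$ and by the image of the children's word of $P$-values in a fixed finite monoid $M$.

Call a finite coloring $\gamma$ of the nodes *stable* if, for every map $g$ from colors to $2^Q$, the set $\mathrm{pre}(g\circ\gamma)(v)$ depends only on the level and the color of $v$.

*Step 1: a stable coloring that is regular in $p$.* Let $B=A\cup\{\bot\}$, and fix $p$ and $n$. For $x,x'\in B^n$, let $\alpha(x,x')$ record the states reached on $(p[0,n),x,x')$ by deterministic automata for the child relation, the sibling order and the labeling. Patterns below refer to $\alpha$.

We define $\nu(\bar x)$ for tuples of $k$ distinct words from $B^n$, by downward induction on $k$. For $k=K+1$ it is constant. For $k\le K$, let $X(\bar x)$ be the side on $B^n$ that colors $(x,x')$ with the pattern of $\bar xxx'$ and, if $x$ does not occur in $\bar x$, with $\nu(\bar xx)$. Let $\nu(\bar x)$ consist of the pattern of $\bar x$ and the equivalence class of $X(\bar x)$.

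By Lemma 14, $\nu$ ranges over a finite set independent of $p$ and $n$. Finitely many fixed tests separate the classes, and linearity of a product is a first-order condition. By Lemma 15 and induction, $\nu$ is regular in $(p,n,\bar x)$.

For $v\in V_m$ with $m\ge n$, consider its ancestors on the levels $n,\dots,m$, including $v$. Let $\bar x(v)$ list their distinct prefixes of length $n$ in order of appearance. By Lemma 16, there are at most $K$. Let $r(v)$ list, for each of these ancestors, the index of its prefix and the rest of the word. Call a function on $V_m$ *$n$-simple* if it depends only on $r(v)$ and $\nu(\bar x(v))$.

We claim that if $P$ is $n$-simple on $V_{m+1}$ and $m\ge n$, then $\mathrm{pre}(P)$ is $n$-simple. Fix the values $r(v)$ and $\nu(\bar x(v))$, which determine $\lambda(v)$. For $x,x'\in B^n$ and $y,y'\in B^{m+1-n}$, the following then depend only on $y,y'$ and on the color of $(x,x')$ in $X(\bar x(v))$:

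- whether $xy$ is a child of $v$;
- the order of two children $xy$ and $x'y'$;
- the value $P(xy)$ at a child.

For the last item, note that $r(xy)$ is determined, and that $\bar x(xy)$ is either $\bar x(v)$ or $\bar x(v)x$. Its $\nu$-value is fixed in the first case and is part of the color in the second.

Hence a single test produces the labeled sequence of children for all $v$ with the fixed values. The sides of these nodes are equivalent, which proves the claim.

Let $\mathcal P_0,\mathcal P_1,\dots$ be the smallest sets such that $\mathrm{pre}(P)\in\mathcal P_m$ whenever $P$ is pointwise a function of finitely many members of $\mathcal P_{m+1}$. This includes constant $P$. By the claim and induction on the generation, every member of $\mathcal P_m$ is $n$-simple for all $n\le m$. Taking $n=m$, it depends only on $\nu(v)$, computed for the one-element tuple $v$. In particular, $\mathcal P_m$ is finite.

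There are thus maps $e_m$ from the range of $\nu$ to itself such that $\gamma(v)=e_m(\nu(v))$ agrees on two nodes of $V_m$ iff all members of $\mathcal P_m$ do. This coloring is stable by the definition of $\mathcal P_m$.

The sequence $e=e_0e_1\cdots$ is an infinite word over a finite alphabet. By Lemma 15, stability is a regular condition on $(p,e)$. Uniformization gives a stable coloring that is regular in $p$. It is decidable whether a given regular coloring is stable for all $p$, again by Lemma 15. So one can be found by enumeration.

*Step 2: a game of bounded width.* The positions are triples $(m,c,q)$, where the color $c$ occurs on level $m$. Their priority is that of $q$. Eve starts at the root's color with an initial state of her choice.

At $(m,c,q)$, she chooses $g$ such that $q\in\mathrm{pre}(g\circ\gamma)(v)$ for the nodes $v\in V_m$ of color $c$. She loses if there is no such $g$. Adam then moves to a position $(m+1,c',q')$ with $q'\in g(c')$.

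An accepting run $\rho$ gives Eve a winning strategy. She keeps track of a node $v$ with the current color and state, and plays

$$g(c')=\{\rho(u)\mid u\text{ is a child of }v\text{ and }\gamma(u)=c'\}.$$

Each answer of Adam corresponds to a child, so the play follows a branch of $\rho$.

Conversely, if Eve wins, she has a positional winning strategy. Build a run from the root downwards. At a node $v\in V_m$ with state $q$, let $g$ be her move at $(m,\gamma(v),q)$. Give the children the lexicographically least word of $H_{q,\lambda(v)}$ that $g\circ\gamma$ allows. Every branch yields a play consistent with her strategy, so the run accepts.

Positional strategies and plays are words over finite alphabets. Being a winning strategy is therefore a regular condition, and uniformization selects one regularly in $p$.

The resulting run is regular too. Given the parent's label, state and move, the state of a child $u$ is a regular property of the word of children's colors with $u$ marked. It is thus regular by Lemma 15. The state of an arbitrary node is defined by quantifying over the finite word of states of its ancestors. Projecting the run gives $\bar E$. ∎

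### B.5 Sets of Cuts

A set has *rank $r$* if it is a Boolean combination of at most $r$ sets of class $F_\sigma$.

**Lemma 18.** *Given a monadic formula $\Psi(\bar X,Y)$ and $r$, one can compute $r'$ such that the following holds in $\mathbb R$ with quantification over Borel sets. If the sets $\bar X$ have rank $r$ and $\Psi(\bar X,Y)$ holds for some $Y$, then it holds for some $Y$ of rank $r'$.*

*Proof.* Suppose no $r'$ works. For each $m\in\mathbb N$, copy a counterexample for $r'=m$ into the interval $(m,m+1)$, and let $\bar X$ be the componentwise union. There are only finitely many Boolean functions of $r$ arguments, so these unions have finite rank.

Consider the statement that some $Y$ satisfies $\Psi$ relativized to each interval between consecutive elements of $\mathbb N$. It is monadic in the parameters $\bar X$ and $\mathbb N$. It is true because the union of the individual Borel witnesses is Borel. By Manthe's theorem, it has a witness of some finite rank $m$. Restricting this witness to $(m,m+1)$ gives a contradiction.

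Since the class of $F_\sigma$ sets is definable, the correctness of a given $r'$ is a sentence of a decidable theory. Hence $r'$ can be found by search. ∎

*Proof of Lemma 10.* Assign nested closed intervals to the nodes of $T_{t,w}$, disjoint and ordered among siblings, with lengths tending to zero. This identifies $J=J_{t,w}$, with its order and its branch topology, with a compact subset of $\mathbb R$.

*Encoding.* Take a deterministic parity automaton for $\preceq$ with state set $Q$. Consider infinite words $c$ whose letters are pairs $(\delta_m,F_m)$ with $\delta_m:Q\times A\to Q$ and $F_m\subseteq Q$. Such a word *accepts* $u\in A^m$ if reading $u$ with $\delta_0,\dots,\delta_{m-1}$ leads from the initial state into $F_m$. It is a *code* of $D\in J$ if it accepts exactly the words $u$ with $\hat u\in D$.

A word $c$ is a code iff acceptance of $u'$ and $\hat u\preceq\hat u'$ imply acceptance of $u$. This condition is regular in $(t,w,c)$ and closed in $c$.

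Every $D$ has a code. For $D=\emptyset$, take all $F_m$ empty. For $D=\{s'\mid s'\preceq s\}$, let $\delta_m(q,a)$ be the transition on $(t[m],a,s[m])$, and let $F_m$ contain the states that accept $(t,w,s)[m,\infty)$. Any other $D$ is a countable increasing union of such sets, and a limit point of their codes is a code of $D$.

The decoding map $\kappa$ is continuous, since $a_m(\kappa(c))$ depends only on a finite prefix of $c$. The codes of $D$ thus form a nonempty closed set, and we represent $D$ by the lexicographically least one. This makes $J$ a family for which $\kappa$ and $(D,m)\mapsto a_m(D)$ are regular.

*$F_\sigma$ sets.* For a set $E$ of nodes, let $\mathrm{Fin}(E)$ consist of the branches that meet $E$ finitely often. This is an $F_\sigma$ set, and it is a predicate if $E$ is regular.

Conversely, let $G_0\subseteq G_1\subseteq\cdots$ be closed. For $v\in V_m$, let $b(v)$ be the least $k<m$ such that some branch through $v$ lies in $G_k$. If there is none, let $b(v)=m$. The function $b$ is nondecreasing along each branch. By closedness, it is bounded exactly on the branches in $\bigcup_kG_k$.

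So $\bigcup_kG_k=\mathrm{Fin}(E)$, where $E$ contains the nodes at which $b$ increases. If $G_k$ is regular in $k$ and the parameters, then $E$ is regular.

*Predicates.* Let $P$ be a predicate, and collect all parameters in $p$. Take a deterministic parity automaton for the relation $\kappa(c)\in P_p$. Let $G_{j,k}$ be the image under $\kappa$ of the codes $c$ whose run on $(p,c)$ has no priority above $j$ after position $k$. This set is compact, and it is regular in $(p,k)$.

For $D\in J$, consider the least $j$ with $D\in\bigcup_kG_{j,k}$. It is the highest recurring priority on some code of $D$. Hence $D\in P_p$ iff this $j$ is even. Every predicate is therefore, effectively, a fixed Boolean combination of sets $\mathrm{Fin}(E)$ with regular $E$. In particular, admissible sets are Borel.

*Elimination.* Interpret a monadic formula $\Phi(\bar P)$ over the Borel subsets of $J$. Relativize it to $J\subseteq\mathbb R$, and apply Lemma 18 from the outermost quantifier inwards. This replaces each quantifier by finitely many quantifiers over $F_\sigma$ sets and a finite choice of a Boolean expression. The result does not depend on $p$. Through $\mathrm{Fin}$, it becomes an MSO sentence about $T_{t,w}$ with a regular labeling.

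By Lemma 17, the truth of this sentence is effectively regular in $p$. If $\Phi=\exists Y.\,\Psi$, that lemma also gives regular node sets. A regular case distinction over the Boolean expressions turns them into a witnessing predicate.

By the Tarski–Vaught test, the admissible sets form an elementary substructure of the Borel sets. The two semantics therefore agree, and $J$ is tame. ∎

### B.6 Composition

*Proof of Lemma 11.* The $0$-type of a tuple $\bar X$ is its set of true atoms. Its $(k+1)$-type is the set of $k$-types of the tuples $\bar XY$ with $Y$ admissible. For each $k$ and each length of tuples there are finitely many formal types, each described by a computable formula.

For admissible $\bar X$ in $L_p$, let $\chi_k(\bar X)$ color each $i\in J_p$ with the $k$-type of $\bar X$ restricted to the fiber of $i$. Since the fibers are tame, the color classes are admissible. They are computable predicates if $\bar X$ consists of predicates.

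*Gluing.* An admissible coloring $\chi'$ equals $\chi_k(\bar XY)$ for some admissible $Y$ iff $\chi'(i)\in\chi_{k+1}(\bar X)(i)$ for all $i$. The forward direction follows by restricting $Y$ to the fibers.

For the converse, tameness of the fibers gives, for each type $\tau$, a predicate $W^\tau$ that realizes $\tau$ over $\bar X$ in every fiber where this is possible. Put

$$Y=\{x\mid x\in W^{\tau}_{p,\pi_p(x),s}\text{ for }\tau=\chi'(\pi_p(x))\},$$

where $s$ is the parameter of $\bar X$. This set is admissible. It is a computable predicate if $\bar X$ and $\chi'$ are given by predicates.

*Translation.* By induction on a formula $\Phi$ of quantifier depth at most $k$, we compute $\Phi^*$ such that

$$L_p\models\Phi(\bar X)\iff J_p\models\Phi^*(\chi_k(\bar X)).$$

The atom $X\subseteq Y$ holds iff it holds in all fibers. The atom $X\le Y$ holds iff it holds in some fiber, or $X$ meets an earlier fiber than one that $Y$ meets. Note that $X\le X$ expresses nonemptiness. Boolean connectives are immediate. By gluing, a quantifier over $Y$ becomes a quantifier over the colorings $\chi'$ that satisfy the membership condition above.

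Tameness of $J$ now gives item 1 of Definition 7. For item 2, compute a witness $\chi'$ in $J$, one color class at a time, and glue. ∎

*Proof of Theorem 8.* The two-element linear order is tame. So is every family in which all elements are tied. There the $k$-type of $\bar X$ is determined by the sizes of its Boolean cells, counted up to $2^k$. Within each cell, a witness for a formula of depth $k$ can be taken to contain, or to omit, at most $2^k$ elements. Uniformization selects these.

Extend the given preorders to $A^\omega$ by placing all other words in a new greatest class. By relativization, it suffices to prove the extended family tame. We show by induction on $k$ that every family of convex sets $I_p\subseteq(A^\omega,\le_t)$ of height at most $k$ is tame, where $p$ includes $t$. Lemma 9 then completes the proof. The case $k=0$ is trivial.

For height at most $k+1$, select $w\in I_p$ by uniformization, with a default if $I_p$ is empty. Define the regular map

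$$\pi(z)=\{s\in S(w)\mid s\le_t z\}\in J_{t,w}.$$

If $\pi(z)\subsetneq\pi(z')$, then $z<_t z'$. Each fiber $F\subseteq I_p$ of $\pi$ is convex.

Let $F^0$ contain the elements of $F$ that are tied with some $s\in S(w)$. Such an $s$ belongs to the common value of $\pi$ on $F$, so $s\le_t z$ for all $z\in F$. Hence $F^0$ is empty or is the least class of $F$.

The remainder $F^1=F\setminus F^0$ is convex, lies strictly above $F^0$, and avoids $S(w)$. It has height at most $k$, so the sets $F^1$ form a tame family. By Lemma 11 with a two-element index order, the fibers are tame. By Lemmas 10 and 11, the sets $I_p$ are tame. Every step is effective.

For the last assertion, apply tameness without parameters. The witnesses are then ω-regular, so the ω-regular sets form an elementary substructure of the admissible sets. ∎

*Proof of Theorem 4.* Consider the family $(\mathcal U,\le_t)$, with predicates for $\{t\}$ and for the QPTL subformulas of $\xi$. By Definition 2 and Lemma 3, $\xi$ translates into a monadic formula.

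We show by induction that, for $t$-regular values of the free variables, a formula holds at $t$ iff its translation holds over the admissible sets. Only the case $\exists X$ needs an argument. Every $t$-regular witness is admissible. Conversely, if an admissible witness exists, Theorem 8 with the single parameter $t$ gives a $t$-regular one.

Both assertions now follow from Theorem 8, with the witnesses computed one after another. ∎

### B.7 Arbitrary Solutions

*Proof of Theorem 6.* By Lemma 3, $\xi'$ is a first-order condition. We prove the following statement for every family:

(†) If arbitrary sets $\bar X$ satisfy a first-order formula $\varphi(\bar P,\bar X)$ with admissible $\bar P$, then some admissible sets do.

Theorem 8 then provides a $t$-regular solution. We follow the induction in the proof of that theorem. Statement (†) is trivial for the two-element order. It follows by counting when all elements are tied. It remains to treat the composition step and the orders $J_{t,w}$. In this proof, types are first-order types, and $k\geq1$ bounds the quantifier depth of $\varphi$.

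*Composition.* In the setting of Lemma 11, color the index order with the $k$-types of the fibers, expanded by $\bar P$ and $\bar X$. Playing Ehrenfeucht–Fraïssé games fiber by fiber shows that the $k$-type of this colored order determines the truth of $\varphi$. So $\varphi$ is equivalent to a first-order condition $\varphi^*$ on the coloring.

Let $\chi(i)$ be the set of types that admissible $\bar X$ realize in fiber $i$. By tameness, $\chi$ is admissible. By (†) for the fibers, an arbitrary solution gives a coloring $\chi'$ that satisfies $\varphi^*$ and has $\chi'(i)\in\chi(i)$ for all $i$. By (†) for the index order, there is an admissible such $\chi'$. Gluing as in Lemma 11 gives an admissible solution.

*Cuts.* By Lemma 10, it suffices to find a Borel solution on a compact set $J\subseteq\mathbb R$ with Borel $\bar P$. Let the color $c(x)$ record the memberships of $x$ in $\bar P$ and in the given solution. Write $\mathrm{tp}_j(a,b)$ for the $j$-type of the colored open interval $(a,b)$ of $J$.

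We use two standard facts. The types of the summands determine the type of an ordered sum. Also, $\mathrm{tp}_{j+1}(a,b)$ is determined by the set of *$j$-triples*

$$\big(\mathrm{tp}_j(a,x),\;c(x),\;\mathrm{tp}_j(x,b)\big),\qquad a<x<b.$$

Choose a countable, topologically dense $J_0\subseteq J$ that contains the minimum, the maximum and the endpoints of all complementary intervals of $J$. Enlarge it in countably many steps so that, for $a<b$ in $J_0$, every $k$-triple of $(a,b)$ is realized by a point of $J_0$. Every $x\in J\setminus J_0$ is a limit of $J_0$ from both sides.

For $a\in J_0$, the function $x\mapsto\mathrm{tp}_k(a,x)$ is Borel on the points $x>a$ outside $J_0$. Indeed, by Ramsey's theorem it has value $\tau$ iff there is a sequence $a=a_0<a_1<\cdots$ in $J_0$ converging to $x$, such that the intervals $[a_m,a_{m+1})$ with $m\geq1$ share one type and the resulting sum has type $\tau$. This is an analytic condition. A finite partition of a Borel set into analytic sets is Borel. The same argument applies to $\mathrm{tp}_k(x,b)$.

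Call a color $e$ *allowed* at $x\notin J_0$ if it agrees with $c(x)$ on $\bar P$, and if $(\mathrm{tp}_k(a,x),e,\mathrm{tp}_k(x,b))$ is a $k$-triple of $(a,b)$ for all $a,b\in J_0$ with $a<x<b$. This condition is Borel in $x$, and $c(x)$ is always allowed. Let $c'$ agree with $c$ on $J_0$ and take the least allowed color elsewhere. Then $c'$ is Borel and leaves $\bar P$ unchanged.

We show by induction on $j\le k$ that every interval $(a,b)$ with $a,b\in J_0$ has the same $j$-type under $c$ and $c'$. The case $j=0$ is trivial. If the claim holds for $j<k$, it extends by infinite sums to the intervals $(a,x)$ and $(x,b)$ with $x\notin J_0$. Every $j$-triple under $c'$ therefore occurs under $c$, because $c'$ uses allowed colors. Conversely, every $j$-triple under $c$ is realized in $J_0$ and so occurs under $c'$. This proves the claim for $j+1$.

Taking $a=\min J$ and $b=\max J$ shows that $c'$ is a solution. ∎

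### B.8 Undecidability

*Proof of Theorem 12.* Both reductions start from the halting problem for deterministic Turing machines on an empty one-way infinite tape.

(1) Let $AP=\{a,b\}$ and $t=\emptyset^\omega$. A trace is a pair of sets of positions, and $\le_t$ is componentwise inclusion. Call $(\{i\},\{j\})$ a *cell*, $(\{i,i+1\},\{j\})$ a *horizontal link*, and $(\{i\},\{j,j+1\})$ a *vertical link*. These three sets are ω-regular. Each link lies above exactly two cells.

Take the standard Wang tiles whose tilings of $\mathbb N^2$, with a prescribed corner tile, describe the run of the machine. A halting configuration is repeated forever. Use a variable $X_\tau$ for each tile and a variable $H_{\tau\tau'}$ for each horizontally matching pair. Require that the $X_\tau$ partition the cells and that the $H_{\tau\tau'}$ partition the horizontal links. Require also that the corner is correct and that a halting tile occurs. All this is expressible with inclusions.

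For a set $F$ of links and a set $G$ of cells, the formula

$$(F=\emptyset)\lor\big((F\lor G)\;\Diamond\!\!\to G\big)$$

says that every link of $F$ lies above a cell of $G$. For $r\in\{0,1\}$, let $E_r$ say that the first $a$ occurs at a position of parity $r$. Impose the formula for $F=H_{\tau\tau'}\land E_r$, once with $G=X_\tau\land E_r$ and once with $G=X_{\tau'}\land E_{1-r}$. This forces horizontal neighbors to match. Treat vertical links in the same way.

Any solution describes a halting run. Conversely, if the machine halts, the tile at $(i,j)$ depends only on $\min(i,m)$ and $\min(j,m)$ for some constant $m$. There is then an ω-regular solution.

(2) The universe consists of traces $a_n$ and $b_n$ for $n\ge1$. They encode a flag and the number $n$ in binary, least significant bit first. For $0\le j<2^k$, put $f(2^k+j)=2^{k+1}+j$. This function is regular and strictly increasing, and $f(n)>n$.

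Let each of $a_m\le a_n$, $b_m\le b_n$ and $a_m\le b_n$ hold iff $m\le n$. Let $b_m\le a_n$ hold iff $f(m)\le n$. This is a regular partial order with least element $a_1$, and it is a union of two chains. Obtain $\le_t$ by moving $t$ to the bottom, and evaluate formulas at $t=a_1$.

All traces of this universe are lassos, so the property quantifiers reach every finite set. Singletons are definable by inclusion. For singletons $X=\{x\}$ and $Y=\{y\}$, the formula $(X\lor Y)\;\Diamond\!\!\to X$ expresses $x\le y$. First-order logic over the order is therefore available.

On the $a$-chain it defines the successor function. It also defines $f$, since $b_n$ is the least $b$-element above $a_n$, and $a_{f(n)}$ is the least $a$-element above $b_n$. The powers of two form a regular predicate.

Read $a_{2^k+j}$ as tape cell $j$ at time $k$. Row $k$ has $2^k>k$ cells, which suffices for the first $k$ steps. Successor gives horizontal adjacency within a row, and $f$ gives vertical adjacency. Cells outside the image of $f$ are taken to be blank in the preceding row. One can therefore write a formula stating that some sets label the rows up to a halting configuration according to the machine's rules. Any solution describes a halting run, and a halting run gives a solution by finite sets. ∎
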